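# How Large Must a Surrogate Policy Model Be? Lower Bounds for Change Detection in Recommendation Systems with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A black-box recommender can be audited by fitting a surrogate model in two episodes and comparing the estimates with a Wald test. Bazzaoui, Jonckheere, Le Merrer and Trédan showed that an unchanged policy has an unchanged surrogate. We ask how many parameters the converse requires when recommendations affect the items. Consider linear top-$m$ recommenders with $d\ge4$ features, observed for $T$ steps. Take any surrogate defined by estimating equations whose covariance is invertible on at least one instance. If it has at most $T(d-2)$ parameters, then in some environment two recommenders that behave differently give it the same population value. Conversely, $Td$ parameters suffice. The lower bound needs no continuity in the features. For $d=3$ we prove it for analytic estimating equations, while for $d=2$ two parameters suffice at every horizon. For $d\ge3$ and $T\ge2$, such surrogates fail at every size if they sum the same loss over all steps.

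**Keywords**

Auditing, recommender systems, surrogate models, change detection, elicitation complexity.

## 1 Introduction

A recommender changes the items that it ranks. An item that is shown gains views or exhausts its audience, and it enters the next decision with different features. An external auditor therefore sees a policy only on data that the policy has helped to produce.

Bazzaoui et al. [2] propose to audit such systems through a surrogate. They fit a $d$-parameter soft-top-$m$ policy to the observed trajectories, prove that the estimator is asymptotically normal, and compare two episodes with a Wald test. Their Theorem 5 states that equal policies have equal population parameters, which controls false alarms. Detecting every change requires the converse: different behaviour must give different parameters. We call a surrogate with this property *faithful*.

Without feedback their surrogate is faithful for linear recommenders. With feedback, the later steps of a trajectory can cancel the evidence left by the earlier ones. One could hope to repair this with another loss, a nonlinear index or a few more parameters. We determine how large a repair must be, up to a factor $d/(d-2)$ when $d\ge4$.

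Our lower bounds concern surrogates defined by estimating equations, which include minimizers of differentiable empirical risks. We require only that they be *nondegenerate*, meaning that the covariance inverted by the Wald test is invertible on at least one instance. Let $D^*(d,T)$ be the least number of parameters of a nondegenerate surrogate that is faithful for linear recommenders in every environment. Our contributions hold for all catalog and slate sizes $n>m\ge1$, except for the final example.

- We prove that
$$T(d-2)+1\;\le\;D^*(d,T)\;\le\;Td\qquad\text{for } d\ge4 .$$
The upper bound comes from fitting the estimator of [2] separately at each step. For $d=3$ the lower bound holds for estimating equations that are analytic in the features. In contrast, $D^*(2,T)\le2$ for every $T$.
- For $d\ge3$ and $T\ge2$, no nondegenerate surrogate that sums the same loss over all steps is faithful, whatever its size. This covers nonlinear versions of the surrogate of [2].
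- We give an explicit failure of the estimator of [2], with two independent, fully observed items and $T\ge3$. Two recommenders with opposite toxicity weights disagree at every step, yet every sample yields the same estimate for both.

## 2 Previous Work

The interaction model, the estimator and the test come from [2], which builds on the differentiable top-$k$ operator of [14] and on inverse reinforcement learning for restless bandits [9]. Only one implication is claimed in [2], and our results do not contradict it.

Chow [4] showed that a threshold function is determined by its correlations with the inputs. Feature expectations play a similar role in apprenticeship learning [1]. Our upper bound of $Td$ is Chow's argument applied one step at a time.

The closest lower bounds concern elicitation complexity [10, 8] and the dimension of consistent convex surrogates [13, 6]. They bound the number of parameters needed to recover a prescribed property over a convex class of distributions. Here no property is prescribed, the class of trajectory laws is not convex, and two laws need to be distinguished only if they share an environment. We borrow one device from that literature: zero lies in the interior of the attainable means of the estimating function [7, 8].

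The Borsuk–Ulam theorem [11] has given other impossibility results in learning, for instance on replicability [3]. Our argument is also related in spirit to Debreu's observation that a lexicographic order has no real-valued representation [5]. We know of no earlier lower bound on the size of a surrogate that grows with the horizon.

## 3 Problem Formulation

### 3.1 Black-Box Interaction Model

An *environment* consists of a state space $\mathcal S$, a feature map $\phi:\mathcal S\to\mathbb R^d$, an initial law on $\mathcal S^n$, and a transition kernel. The items move independently, each according to its own state and to whether it was recommended. As in Theorem 5 of [2], the environment is the same in both episodes and is unknown to the auditor.

At step $t$ the auditor sees the feature matrix $\Phi_t\in\mathbb R^{n\times d}$ and the action $A_t\in\{0,1\}^n$, which has $m$ ones. A trajectory is $\mathcal T=(\Phi_t,A_t)_{t=1}^T$. Features are assumed to have finite second moments.

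The linear index policy with weight $\theta\in\mathbb R^d$ recommends the $m$ items with the largest scores $\langle\theta,\phi\rangle$. A trajectory is *consistent* with $\theta$ if, at each step, every recommended item scores strictly more than every other item. We consider only weights whose trajectories are almost surely consistent with them, so tie-breaking plays no role. We write $P_\theta$ for the trajectory law. The behaviour has changed if $P_{\theta_1}\ne P_{\theta_2}$.

### 3.2 Surrogate Policy Models

A *surrogate with $D$ parameters* is a function $\psi(\tau,\vartheta)\in\mathbb R^D$ of a trajectory $\tau$ and a parameter $\vartheta\in\mathbb R^D$, measurable in $\tau$. A *target* of a law $P$ is a solution $\vartheta^*$ of
$$\mathbb E_P\,\psi(\mathcal T,\vartheta^*)=0 .$$
The estimator solves the same equation on $N$ independent trajectories. Typically $\psi$ is the gradient of a penalized loss and the target is unique.

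The surrogate of [2] has $D=d$. By the gradient formula in the proof of Theorem 3 there,
$$\psi(\tau,\vartheta)=\frac2\varepsilon\sum_{t=1}^T\Phi_t^\top\big(\hat\pi_\vartheta(\Phi_t)-A_t\big)+2\lambda\vartheta . \tag{1}$$
Here $\varepsilon,\lambda>0$, and $\hat\pi_\vartheta(\Phi)_i=\sigma\big(2(\Phi\vartheta)_i/\varepsilon-\nu\big)$ is the soft-top-$m$ policy. The function $\sigma$ is logistic, and $\nu$ makes the coordinates sum to $m$. The underlying risk is strongly convex.

We use three properties of a surrogate.

- It is **faithful** if, in every environment, two distinct laws $P_{\theta_1},P_{\theta_2}$ have no common target.
- It is **nondegenerate** if, for at least one environment and one weight, there is a target at which $\Sigma=\operatorname{Var}\psi(\mathcal T,\vartheta^*)$ is finite and invertible.
- It is **pooled** if $\psi(\tau,\vartheta)=\sum_t\gamma(\Phi_t,A_t,\vartheta)$ for a single function $\gamma$.

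The surrogate (1) is pooled, and remains so if its linear index is replaced by any differentiable parametric index. The asymptotic covariance of an estimator is $V=H^{-1}\Sigma H^{-\top}$, where $H$ is the Jacobian of the mean equation. Nondegeneracy is therefore necessary for $V$ to be invertible on even one instance.

## 4 Size of a Faithful Surrogate

We first give faithful surrogates. We then prove the lower bound for vectors of moments and extend it to estimating equations. All proofs are in Appendix A.

### 4.1 Upper Bounds

The *per-step surrogate* has parameter $(\vartheta_1,\dots,\vartheta_T)\in\mathbb R^{Td}$ and components
$$\psi_t(\tau,\vartheta)=\frac2\varepsilon\,\Phi_t^\top\big(\hat\pi_{\vartheta_t}(\Phi_t)-A_t\big)+2\lambda\vartheta_t .$$
This is (1) with the features of step $t$ placed in the $t$-th block of $\mathbb R^{Td}$. It is therefore consistent and asymptotically normal by Theorems 3 and 4 of [2].

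**Theorem 1.** *The per-step surrogate is nondegenerate and faithful. The surrogate (1) is nondegenerate, and it is faithful in environments whose kernel does not depend on the action.*

With two features the horizon costs nothing. The unit weights with which $\tau$ is consistent form an open arc of the circle. Let $c(\tau)\in\mathbb R^2$ be its midpoint, or $0$ if the arc is empty.

**Theorem 2.** *For $d=2$ and every $T$, the two-parameter surrogate $\psi(\tau,\vartheta)=c(\tau)-\vartheta$ is nondegenerate and faithful.*

### 4.2 Lower Bound for Moments

Let $g$ be a function from trajectories to $\mathbb R^D$. We consider three conditions.

- **(C1)** $d\ge4$ and $D\le T(d-2)$.
- **(C2)** $d=3$, $D\le T$, and $g$ is real-analytic in the features for each fixed sequence of actions.
- **(C3)** $d\ge3$, $T\ge2$, and $g(\tau)=\sum_t\gamma(\Phi_t,A_t)$ for some function $\gamma$. Here $D$ is arbitrary.

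**Theorem 3.** *Let $g$ satisfy (C1), (C2) or (C3), and let $\Theta\subset\mathbb R^d$ be nonempty and open. There are weights $\theta_1,\theta_2\in\Theta$ and an environment with finitely many states such that $P_{\theta_1}$ and $P_{\theta_2}$ have disjoint supports and*
$$\mathbb E_{P_{\theta_1}}\,g(\mathcal T)=\mathbb E_{P_{\theta_2}}\,g(\mathcal T).$$

Thus the two recommenders disagree somewhere on every trajectory, and all $D$ moments coincide.

The proof studies comparisons on which both recommenders are almost indifferent. A slight tilt of such a comparison reverses their disagreement, so two tilted copies nearly cancel in the mean of $g$. The item dynamics can then attach different futures to the two copies. As a result, any direction of $\mathbb R^D$ that later steps can move is useless for detecting the current disagreement.

The Borsuk–Ulam theorem shows that the current step needs $d-2$ other directions, and a Baire category argument removes the need for continuity. To add these costs over $T$ steps, we construct hyperplanes each of which cuts all the earlier ones at prescribed places. This construction is where $d\ge4$ is used.

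### 4.3 Lower Bound for Estimating Equations

**Theorem 4.** *Let $\psi$ be a nondegenerate surrogate such that, for every $\vartheta$, the function $\psi(\cdot,\vartheta)$ satisfies (C1), (C2) or (C3). There are an environment with finitely many states and weights $\theta_1,\theta_2$ such that $P_{\theta_1}\ne P_{\theta_2}$ and the two laws have a common target. At that target, $\Sigma$ is invertible under both laws.*

Theorems 1 and 4 give $T(d-2)+1\le D^*(d,T)\le Td$ for $d\ge4$.

Nondegeneracy cannot be dropped. Consider
$$\psi(\tau,\vartheta)=\sum_t\Phi_t^\top\big(\text{top-}m(\Phi_t\vartheta)-A_t\big),$$
with ties broken by item number. Under $P_\theta$ we have $\langle\theta,\psi\rangle\le0$, with equality exactly when $\vartheta$ reproduces all the recommendations. The targets are therefore the weights that do so almost surely. This $d$-parameter surrogate is faithful, and it has $\Sigma=0$ at every target. The growth with $T$ is thus the cost of a nondegenerate normal limit.

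## 5 Change Detection Problem

The test of [2] computes estimates $\hat\vartheta_1,\hat\vartheta_2$ from two independent episodes of $N$ trajectories each. It rejects when
$$W=N\,(\hat\vartheta_2-\hat\vartheta_1)^\top(\hat V_1+\hat V_2)^{-1}(\hat\vartheta_2-\hat\vartheta_1)$$
exceeds the $(1-\alpha)$-quantile of $\chi^2_D$, where $\hat V_e$ is a consistent estimate of the asymptotic covariance in episode $e$.

**Corollary 5.** *Let $\psi$ be as in Theorem 4. Suppose that it is the gradient of a convex loss, twice continuously differentiable in $\vartheta$, plus a ridge penalty $\lambda\|\vartheta\|^2$ with $\lambda>0$. Then for some finite environment and some fixed change of behaviour, the rejection probability of the Wald test tends to $\alpha$ as $N\to\infty$.*

The same conclusion holds for any other estimator that is asymptotically normal, with invertible covariance, around the common target of Theorem 4. For the per-step surrogate, Theorem 1 gives $W\to\infty$ in probability under every change for which the limit of $\hat V_1+\hat V_2$ is invertible.

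## 6 An Explicit Example

The environments of Theorem 4 are built for the surrogate at hand. For the estimator (1), a simple one suffices.

Take $n=2$, $m=1$ and $T\ge3$. The state of an item is its feature vector (toxicity, popularity). The items start independently, with toxicity uniform on $[0,1]$ and popularity $0$. Toxicity never changes and has no effect on the dynamics.

An item of popularity $0$ moves to popularity $-a/2$ if it is recommended, and to $a(\xi-\frac12)$ otherwise. Here $a>0$, and $\xi$ is an independent random variable with values in $[1,2]$. A nonzero popularity never changes.

**Theorem 6.** *For every $\varepsilon,\lambda>0$, $T\ge3$ and law of $\xi$, there is an $a>0$ with the following properties for all $0<b<a$. Started from the same items, the recommenders with weights $(b,1)$ and $(-b,1)$ almost surely disagree at every step. They have the same target under (1), and its toxicity coordinate is zero. Moreover:*

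1. *If $\xi\equiv1$, the estimate equals this target almost surely, in both episodes and for every $N$.*
2. *If $\xi$ is uniform on $[1,2]$, then $\Sigma$ is invertible in both episodes and the rejection probability of the Wald test tends to $\alpha$.*

One recommender shows the more toxic item once, and the other shows it $T-1$ times. The surrogate reports that both are indifferent to toxicity.

## 7 Discussion

**Limitations of the lower bound.** Theorems 3 and 4 are worst-case statements. Their environments may have correlated initial states, small score gaps, and state components that affect the dynamics without appearing in the features. In Theorem 4 the probability of a disagreement is positive but may be small. Theorem 6 has independent, fully observed items and disagreement at every step, but it concerns one estimator.

**Known finite feature sets.** The surrogate is chosen before the feature vectors, and this order matters. On a known finite set of feature vectors, the mean of $\sum_t\beta^t\Phi_t^\top A_t$ is faithful for small $\beta>0$. Indeed, there are finitely many linear policies, so we may fix one weight for each. A first disagreement at step $t$ then contributes at least a constant times $\beta^t$ in the direction $\theta_1-\theta_2$, and later steps contribute $O(\beta^{t+1})$. The lower bound must therefore draw on an infinite family of comparisons.

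**Open cases.** We do not determine the exact cost per step between $d-2$ and $d$. For $d=3$, we do not know whether a surrogate that is neither analytic nor pooled can be faithful with $o(T)$ parameters.

## 8 Conclusion

Under feedback, the converse of the change detection guarantee of [2] fails even for linear recommenders. For $d\ge4$, restoring it with nondegenerate estimating equations takes more than $T(d-2)$ parameters, and a pooled loss cannot restore it at any size once $T\ge2$. Fitting the original estimator separately at each step restores it with $Td$ parameters, which is optimal up to the factor $d/(d-2)$.

## A Proofs

**Proof of Theorem 1.** Suppose that $P_{\theta_1}$ and $P_{\theta_2}$ have a common per-step target. We show by induction on $t$ that, in episode 2, the two policies almost surely choose the same action at step $t$.

If this holds before step $t$, then $\Phi_t$ has the same law in both episodes. Subtracting the two equations $\mathbb E\psi_t=0$ gives
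$$\mathbb E\,\Phi_t^\top\big(\text{top-}m(\Phi_t\theta_1)-\text{top-}m(\Phi_t\theta_2)\big)=0. \tag{2}$$
The inner product of the integrand with $\theta_1$ is nonnegative, and it is positive whenever the two actions differ. So they agree almost surely. This completes the induction and gives $P_{\theta_1}=P_{\theta_2}$.

If the kernel ignores the action, every $\Phi_t$ has the same law in both episodes. A common target of (1) then gives the sum of (2) over $t$, and the same sign argument applies.

For nondegeneracy, let all features be independent standard Gaussian vectors, redrawn at each step, and let $\theta\ne0$. Targets exist by strong convexity. The steps are independent, so it suffices to show that $\Phi^\top(\hat\pi_\vartheta(\Phi)-A)$ has invertible covariance for every $\vartheta$.

Suppose that its inner product with some $u$ is almost surely constant. By continuity, it is constant on the open cone of matrices $\Phi$ that produce a given action $A$. Replace $\Phi$ by $\delta\Phi$ and let $\delta\to0$. The constant must be zero, and dividing by $\delta$ gives $\langle\Phi u,\frac mn\mathbf 1-A\rangle=0$ on that cone. Hence $u=0$. ∎

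**Proof of Theorem 2.** Let $P_{\theta_1}\ne P_{\theta_2}$. Normalize the weights and rotate the plane so that they have angles $a$ and $-a$, with $0<a\le\pi/2$.

Couple the two episodes so that they coincide until the first disagreement, which occurs with positive probability. At that step, each policy recommends an item that the other rejects. The arcs of the two trajectories $\tau,\tau'$ therefore lie in opposite half-circles $(\varphi,\varphi+\pi)$ and $(\varphi-\pi,\varphi)$, with $|\varphi|<a$. They contain $a$ and $-a$ respectively, so the angles $\zeta,\zeta'$ of their midpoints satisfy
$$\tfrac{\varphi+a}2<\zeta<\tfrac{\varphi+a+\pi}2,\qquad \tfrac{\varphi-a-\pi}2<\zeta'<\tfrac{\varphi-a}2 .$$
Thus $0<\zeta-\zeta'<2\pi$ and $|\zeta+\zeta'|<\pi$, and
$$\sin\zeta-\sin\zeta'=2\cos\tfrac{\zeta+\zeta'}2\,\sin\tfrac{\zeta-\zeta'}2>0 .$$
When no disagreement occurs, $\tau=\tau'$. The two means of $c$ therefore differ.

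For nondegeneracy, take static features, with $m$ items at a unit vector $x$ and the others at $0$. If $\langle\theta,x\rangle>0$, then $c(\mathcal T)=x$. Draw $x$ among three distinct such vectors. They are not collinear, so the covariance is invertible. ∎

The lower bounds use three lemmas. The first turns pairs of trajectories into an environment.

**Lemma 1.** *For $j=1,\dots,J$, let $\tau_j$ be consistent with $\theta_1$ and $\tau_j'$ with $\theta_2$. Suppose that for each $j$, either $\tau_j=\tau_j'$ or both of the following hold:*

- *the items other than item 1 have the same features in $\tau_j$ and $\tau'_j$ at every step;*
- *the two trajectories coincide before some step, at which they have the same features but different actions on item 1.*

*Then for every probability vector $(\beta_j)$ there is a finite environment with $P_{\theta_1}=\sum_j\beta_j\delta_{\tau_j}$ and $P_{\theta_2}=\sum_j\beta_j\delta_{\tau_j'}$.*

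*Proof.* The states are triples $(j,i,e)$, where $i\le n$ and $e$ is a binary string of length less than $T$. With probability $\beta_j$, every item $i$ starts in $(j,i,\emptyset)$. At each step an item appends its own action to $e$, and states with $|e|=T-1$ are absorbing.

The feature vector of $(j,i,e)$ is that of item $i$ at step $|e|+1$ of $\tau_j$, with one exception. If $i=1$ and $e$ is not an initial segment of the actions on item 1 in $\tau_j$, we use $\tau_j'$ instead. By induction on the step, $\theta_1$ produces $\tau_j$ and $\theta_2$ produces $\tau_j'$. ∎

**Words and forks.** Let $q=d-2\ge1$ and
$$\Omega=\{(y,z)\in\mathbb R^q\times\mathbb R:\ \|y\|<2,\ |z|<1\}.$$
A *letter* is a pair $(h,s)$, where $h:\mathbb R^q\to\mathbb R$ is affine and $s\in\{+,-\}$. A point $(y,z)$ *satisfies* it if $s\,(z-h(y))>0$. A point satisfies a sequence of letters if it satisfies each of them.

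A *word* is a sequence of $T$ letters. The *blank* letter $\circ=(-2,+)$ is satisfied by all of $\Omega$. We write $p\circ$ for the sequence $p$ completed to a word with as many blanks as needed.

For $\omega,\omega'\in\Omega$, an *$(\omega,\omega')$-fork* is a pair of words
$$w=p\,(h,s)\,f,\qquad w'=p\,(h,-s)\,f'$$
such that $\omega$ satisfies $w$ and $\omega'$ satisfies $w'$.

Let $g$ map words to $\mathbb R^D$. The *difference* of a fork is $g(w)-g(w')$. We call $g$ *separating* if, for all $\omega,\omega'\in\Omega$, no convex combination of differences of $(\omega,\omega')$-forks is zero. For a nonempty set $\mathcal A$ of words, $\operatorname{rk}\mathcal A$ denotes the dimension of the affine hull of $g(\mathcal A)$.

The next lemma shows that one step costs $q$ dimensions. We use the Borsuk–Ulam theorem in the following form: a continuous odd map from $S^{q-1}$ to $\mathbb R^k\setminus\{0\}$ exists only if $k\ge q$.

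**Lemma 2.** *Let $g$ be separating, let $p$ be a sequence of fewer than $T$ letters, and let $\mathcal A$ be a set of words beginning with $p$. Let $B\subset\mathbb R^q$ be an open ball and $\mathcal H$ a nonempty open set of affine functions. Suppose that for every $h\in\mathcal H$:*

*(a) for all $y\in B$, the point $(y,h(y))$ lies in $\Omega$ and satisfies $p$;*

*(b) both $p(h,+)\circ$ and $p(h,-)\circ$ belong to $\mathcal A$.*

*Then there are $h\in\mathcal H$ and an open ball $U\subset B$ such that*
$$\mathcal A'=\{p(h,+)f\in\mathcal A:\ (y,h(y))\text{ satisfies }f\text{ for some }y\in U\}$$
*obeys $\operatorname{rk}\mathcal A\ge q+\max(\operatorname{rk}\mathcal A',1)$.*

*Proof.* Let $Y$ be the span of all $g(w)-g(w')$ with $w,w'\in\mathcal A$, so that $\dim Y=\operatorname{rk}\mathcal A$.

*Step 1: directions moved by the future.* For $h\in\mathcal H$ and $y\in B$, let $F(h,y)\subset Y$ be the span of the vectors
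$$g\big(p(h,+)f\big)-g\big(p(h,-)\circ\big), \tag{3}$$
where $p(h,+)f\in\mathcal A$ and $(y,h(y))$ satisfies $f$. The blank suffix is allowed. Its vector is the difference of a fork for two points just above and just below $(y,h(y))$, so it is nonzero. Hence $r(h)=\max_{y\in B}\dim F(h,y)\ge1$.

Choose $y_h$ attaining this maximum, and suffixes $f_1,\dots,f_{r(h)}$ whose vectors (3) form a basis of $F(h,y_h)$. Let $Z(h)$ be the matrix with these columns.

Call a ball *rational* if its centre and radius are rational. Satisfying a letter is an open condition. So there is a rational open ball $K(h)\subset\Omega$ that contains $(y_h,h(y_h))$ and whose points all satisfy $p,f_1,\dots,f_{r(h)}$. Choose a rational open ball $U(h)\subset B$ such that $(y,h(y))\in K(h)$ for all $y\in U(h)$.

For such $y$, the space $F(h,y)$ contains the columns of $Z(h)$. By maximality it equals their span. The set $\mathcal A'$ defined by $h$ and $U(h)$ therefore has $\operatorname{rk}\mathcal A'\le r(h)$. It remains to find an $h$ with $\dim Y\ge q+r(h)$.

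*Step 2: a dense set of similar hyperplanes.* For each $h$, choose a rational matrix $Z_0(h)$ of full column rank such that
$$\|Z(h)-Z_0(h)\|\le\frac{s_{\min}(Z_0(h))}{4\sqrt{r(h)}}, \tag{4}$$
where $\|\cdot\|$ is the operator norm and $s_{\min}$ is the least singular value. This is possible because $Z(h)$ has full column rank.

The triple $(K(h),U(h),Z_0(h))$ takes countably many values. By the Baire category theorem, one of its level sets $\mathcal D$ is dense in a nonempty open set $\mathcal H'\subset\mathcal H$. Write $K,U,Z_0,r$ for the values on $\mathcal D$, and fix $h\in\mathcal D\cap\mathcal H'$.

*Step 3: tilting $h$.* Let $U$ have centre $y_0$ and radius $2\rho$. For $u\in S^{q-1}$ put
$$\omega(u)=\big(y_0+\rho u,\ h(y_0+\rho u)\big)\in K .$$
Let $b$ range over the $2q$ signed coordinate vectors of $\mathbb R^q$, and set $\kappa=1/(2\sqrt q)$. For small $\delta>0$, all the functions $h-\delta\langle b,\cdot-y_0\rangle$ lie in $\mathcal H'$. By density, choose $h_b\in\mathcal D$ such that
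$$\big|h_b(y)-h(y)+\delta\langle b,y-y_0\rangle\big|<\delta\rho\kappa\qquad(y\in U).$$

If $\langle b,u\rangle>\kappa$, then $\omega(u)$ lies strictly above the graph of $h_b$, and $\omega(-u)$ lies strictly below it. Both points belong to $K=K(h_b)$. Hence every column of $Z(h_b)$ is the difference of an $(\omega(u),\omega(-u))$-fork. Exchanging the two words shows that its negative is the difference of an $(\omega(-u),\omega(u))$-fork.

Every $u$ has $\langle b,u\rangle>\kappa$ for some $b$. The matrix
$$M(u)=\frac{\sum_b(\langle b,u\rangle-\kappa)_+\,Z(h_b)}{\sum_b(\langle b,u\rangle-\kappa)_+}$$
is therefore defined and continuous in $u$. For every $v\in(-1,1)^r$, the vector
$$M(u)(\mathbf 1+v)-M(-u)(\mathbf 1-v) \tag{5}$$
lies in $Y$ and is a positive combination of differences of $(\omega(u),\omega(-u))$-forks. It is nonzero because $g$ is separating.

*Step 4: cancelling $r$ coordinates.* Let $L$ be the Moore–Penrose inverse of $Z_0$. By (4),
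$$LM(u)=I+R(u),\qquad\|R(u)\|\le\frac1{4\sqrt r}.$$
In particular $L$ maps $Y$ onto $\mathbb R^r$, so $\dim(Y\cap\ker L)=\dim Y-r$. Define
$$v(u)=-\big(2I+R(u)+R(-u)\big)^{-1}\big(R(u)-R(-u)\big)\mathbf 1 .$$
This function is continuous and odd, and $\|v(u)\|\le\frac{1/2}{3/2}=\frac13$.

Let $G(u)$ be the vector (5) with $v=v(u)$. Then $G$ is continuous, odd and nowhere zero, and
$$LG(u)=\big(2I+R(u)+R(-u)\big)v(u)+\big(R(u)-R(-u)\big)\mathbf 1=0 .$$
So $G$ maps $S^{q-1}$ into $(Y\cap\ker L)\setminus\{0\}$. The Borsuk–Ulam theorem gives $\dim Y-r\ge q$. ∎

**Lemma 3.** *Let $g$ be a separating map from words to $\mathbb R^D$.*

1. *If $q\ge2$, then $D\ge Tq+1$.*
2. *If $g$ is real-analytic in $(h_1,\dots,h_T)$ for each sequence of signs, then $D\ge Tq+1$.*
3. *If $T\ge2$, then $g$ is not of the form $g(w)=\sum_t\gamma(w_t)$.*

*Proof of part 1.* Since $q\ge2$, there are distinct unit vectors $a_1,\dots,a_T\in\mathbb R^q$. Let $B_t$ be an open ball centred at $a_t$, with radius less than 1 and so small that
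$$\langle a_t,y'-y\rangle>0\qquad\text{for all } y'\in\bar B_t,\ y\in\bar B_k,\ k\ne t. \tag{6}$$

We construct affine functions $h_t$ and open balls $U_t\subset B_t$ in order. Given those with index below $t$, let $p_t=(h_1,+)\cdots(h_{t-1},+)$. Let $\mathcal A_t$ be the set of words that begin with $p_t$ and have the following property: for each $i<t$, some point $(y,h_i(y))$ with $y\in U_i$ satisfies all the letters after position $i$.

For $i<t$, define the open convex set
$$O_{i,t}=\{y\in U_i:\ h_j(y)<h_i(y)\text{ for all } i<j<t\}.$$
Let $\mathcal H_t$ be the open set of affine functions $h$ such that:

- **(i)** on $\bar B_k$, for every $k\ge t$, we have $|h|<1$ and $h>h_i$ for all $i<t$;
- **(ii)** for every $i<t$, the function $h-h_i$ takes both strict signs on $O_{i,t}$.

Consider Lemma 2 with the data $p_t,\mathcal A_t,B_t,\mathcal H_t$. Condition (i) gives hypothesis (a), and condition (ii) gives hypothesis (b). If $\mathcal H_t$ is nonempty, the lemma provides $h_t\in\mathcal H_t$ and $U_t\subset B_t$, and its set $\mathcal A'$ is exactly $\mathcal A_{t+1}$. Therefore
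$$\operatorname{rk}\mathcal A_t\ge q+\max(\operatorname{rk}\mathcal A_{t+1},1). \tag{7}$$

It remains to show that each $\mathcal H_t$ is nonempty. We have $0\in\mathcal H_1$. For $t<T$, let $y_t$ be the centre of $U_t$ and put $\ell(y)=\langle a_t,y_t-y\rangle$. By (6), $\ell>0$ on $\bar B_k$ for every $k\ne t$. We claim that $h=h_t+\delta\ell$ belongs to $\mathcal H_{t+1}$ for small $\delta>0$.

For condition (i), let $k>t$. On $\bar B_k$ we have $h>h_t>h_i$ for all $i<t$, and $|h|<1$ when $\delta$ is small.

Condition (ii) holds for $i=t$ because $\ell$ takes both signs on $O_{t,t+1}=U_t$.

Now let $i<t$. Since $h_t-h_i$ takes both signs on the convex set $O_{i,t}$, this set contains points $y^-$ and $y^0$ with
$$h_t(y^-)<h_i(y^-),\qquad h_t(y^0)=h_i(y^0).$$
The half-open segment $[y^-,y^0)$ lies in $O_{i,t+1}$. For small $\delta$ we have $h(y^-)<h_i(y^-)$. We also have $h(y^0)>h_i(y^0)$, because $\ell>0$ on $B_i$. Hence $h>h_i$ at points of the segment near $y^0$. This proves the claim.

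Applying (7) for $t=T,\dots,1$ gives $D\ge\operatorname{rk}\mathcal A_1\ge Tq+1$.

*Proof of part 2.* Define $p_t$ as before, but let $\mathcal A_t$ be the set of all words beginning with $p_t$. Let $B$ be the open unit ball. Let $\mathcal H_t$ consist of the $h$ with $|h|<1$ and $h>h_i$ on $\bar B$ for all $i<t$. It is open and nonempty, since $0\in\mathcal H_1$ and $h_{t-1}+\delta\in\mathcal H_t$ for small $\delta>0$. Lemma 2 gives $h_t$ and a set $\mathcal A'\subset\mathcal A_{t+1}$.

For any choice of the remaining signs, the tuples $(h_{t+1},\dots,h_T)$ whose letters are satisfied by a given point form a nonempty open set. By analyticity, every affine function on $\mathbb R^D$ that vanishes on $g(\mathcal A')$ also vanishes on $g(\mathcal A_{t+1})$. The two sets of words thus have the same rank, and (7) holds again.

*Proof of part 3.* Suppose that $g$ has this form. For $\omega\in\Omega$, let $\Lambda(\omega)$ be the span of the vectors $\gamma(e)-\gamma(\circ)$ over the letters $e$ that $\omega$ satisfies. Choose a point where $\dim\Lambda$ is maximal. Finitely many letters give a basis there, and they remain satisfied on a neighbourhood $B\times I\subset\Omega$, where $B$ is an open ball and $I$ an open interval. By maximality, $\Lambda$ equals a fixed space $\Lambda_0$ on $B\times I$.

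Let $\mathcal A$ consist of the words in which each letter is satisfied by some point of $B\times I$. Then $\operatorname{rk}\mathcal A\le\dim\Lambda_0$. Apply Lemma 2 with $p$ empty and $\mathcal H=\{h:h(\bar B)\subset I\}$, and fix $y\in U$.

The set $\mathcal A'$ contains the word $(h,+)\,e\,\circ$ for every letter $e$ satisfied by $(y,h(y))$, including the blank. Hence $\operatorname{rk}\mathcal A'\ge\dim\Lambda_0\ge\operatorname{rk}\mathcal A$. This contradicts Lemma 2, since $q\ge1$. ∎

**Proof of Theorem 3.** Fix a nonzero $\theta_0\in\Theta$ and identify $\theta_0^\perp$ with $\mathbb R^q\times\mathbb R$. For small $\delta>0$, the map $\theta(\omega)=\theta_0+\delta\omega$ sends $\Omega$ into $\Theta$, and $\langle\theta(\omega),\theta_0\rangle>0$. For each affine $h$ there is a unique $x_h\in\mathbb R^d$ with
$$\langle\theta(y,z),x_h\rangle=z-h(y)\qquad\text{for all }(y,z).$$
This vector depends affinely on $h$.

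We associate a trajectory $\tau(w)$ with each word $w$. At a step with letter $(h,s)$:

- item 1 has feature vector $x_h$, and item 2 has feature vector $0$;
- another $m-1$ items have feature vector $\theta_0$ and are recommended;
- the remaining $n-m-1$ items have feature vector $-\theta_0$ and are not recommended;
- the last slot goes to item 1 if $s=+$, and to item 2 if $s=-$.

If $\omega$ satisfies $w$, then $\tau(w)$ is consistent with $\theta(\omega)$.

Under (C1), (C2) or (C3), the corresponding part of Lemma 3 shows that $w\mapsto g(\tau(w))$ is not separating. So there are points $\omega,\omega'\in\Omega$, finitely many $(\omega,\omega')$-forks $(w_j,w_j')$, and a probability vector $(\beta_j)$ with
$$\sum_j\beta_j\,g(\tau(w_j))=\sum_j\beta_j\,g(\tau(w'_j)).$$
Lemma 1 applies to the pairs $(\tau(w_j),\tau(w_j'))$, with $\theta_1=\theta(\omega)$ and $\theta_2=\theta(\omega')$. It gives the required environment.

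Finally, each $\tau(w_j)$ is inconsistent with $\theta_2$ at the step where its fork splits. The two supports are therefore disjoint. ∎

**Proof of Theorem 4.** Take an instance witnessing nondegeneracy, with weight $\theta_0$ and target $\vartheta^*$. Put $g=\psi(\cdot,\vartheta^*)$, and let $\mathcal G$ be the set of trajectories consistent with $\theta_0$. This set has probability one.

The origin is interior to the convex hull of $g(\mathcal G)$. Otherwise some $u\ne0$ would satisfy $\langle u,g\rangle\ge0$ on $\mathcal G$. Since $g$ has mean zero, this would force $\langle u,g\rangle=0$ almost surely, contradicting the invertibility of $\Sigma$.

Take a small simplex around the origin and write each of its vertices as a finite convex combination of points of $g(\mathcal G)$. This gives $\bar\tau_1,\dots,\bar\tau_J\in\mathcal G$ such that the origin is interior to
$$Q=\operatorname{conv}\{g(\bar\tau_1),\dots,g(\bar\tau_J)\}.$$
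Let $\Theta$ be the set of weights with which all the $\bar\tau_j$ are consistent. It is open and contains $\theta_0$.

Apply the proof of Theorem 3 to $g$ and $\Theta$. We obtain $\theta_1,\theta_2\in\Theta$ and a mixture of forks whose two sides have the same mean $\mu$ of $g$. For small $\eta>0$, the point $-\eta\mu/(1-\eta)$ is interior to $Q$. It therefore equals $\sum_j\bar\beta_j\,g(\bar\tau_j)$ for some probability vector with all $\bar\beta_j>0$.

Use Lemma 1 with the forks, given total mass $\eta$, together with the equal pairs $(\bar\tau_j,\bar\tau_j)$, given masses $(1-\eta)\bar\beta_j$. Then $g$ has mean zero under both laws, so $\vartheta^*$ is a common target.

The laws differ, because $P_{\theta_1}$ gives mass $\eta$ to trajectories inconsistent with $\theta_2$. Both laws give positive mass to every $\bar\tau_j$, and the points $g(\bar\tau_j)$ affinely span $\mathbb R^D$. Both covariances are therefore invertible. ∎

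**Proof of Corollary 5.** The laws in Theorem 4 have finite support and their risks are strongly convex. So the common target $\vartheta^*$ is the unique target of each, and both Hessians are invertible. Standard M-estimation theory [12, Theorems 2.7 and 3.1] gives
$$\sqrt N(\hat\vartheta_e-\vartheta^*)\xrightarrow{d}\mathcal N(0,V_e),\qquad e=1,2,$$
with $V_e$ invertible. The episodes are independent, so $\sqrt N(\hat\vartheta_2-\hat\vartheta_1)$ converges to $\mathcal N(0,V_1+V_2)$. By Slutsky's theorem, $W\xrightarrow{d}\chi^2_D$. ∎

**Proof of Theorem 6.** As $\kappa$ runs over $(0,\infty)$, the quantity $(T-1)\,\mathbb E\,\sigma(-\kappa\xi)$ decreases continuously from $(T-1)/2>1/2$ to $0$. Choose $\kappa>0$, and then $a>0$, such that
$$(T-1)\,\mathbb E\,\sigma(-\kappa\xi)=\frac12,\qquad a^2=\frac{\lambda\kappa\varepsilon^2}{(T-1)\,\mathbb E[\xi\,\sigma(-\kappa\xi)]}. \tag{8}$$

Let $\Delta\in(0,1]$ be the toxicity gap between the two items. At step 1, the weight $(b,1)$ recommends the more toxic item and $(-b,1)$ recommends the other. Afterwards, the item that was passed over leads in popularity by $a\xi>b\Delta$, so it is recommended at all remaining steps. The two recommenders thus disagree at every step.

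Let $x_t$ be the feature vector of the recommended item minus that of the other. For the weight $(\pm b,1)$,
$$x_1=(\pm\Delta,0),\qquad x_t=(\mp\Delta,a\xi)\quad(t\ge2).$$
When $n=2$, formula (1) reads
$$\psi=2\lambda\vartheta-\frac2\varepsilon\sum_tx_t\,\sigma\big(-\langle\vartheta,x_t\rangle/\varepsilon\big).$$
At $\vartheta^*=(0,\kappa\varepsilon/a)$ this equals
$$\frac2\varepsilon\left(\pm\Delta\Big[(T-1)\sigma(-\kappa\xi)-\tfrac12\Big],\ \ \frac{\lambda\kappa\varepsilon^2}{a}-(T-1)\,a\,\xi\,\sigma(-\kappa\xi)\right). \tag{9}$$
Since $\Delta$ and $\xi$ are independent, (8) shows that (9) has mean zero for both signs. By strong convexity, $\vartheta^*$ is the unique target in both episodes.

If $\xi\equiv1$, then (9) vanishes identically. So $\vartheta^*$ is also the unique minimizer of every empirical risk, which proves part 1.

Suppose that $\xi$ is uniform. The bracket in (9) is almost surely nonzero, so the first coordinate is nonconstant given $\xi$. The second coordinate is a nonconstant function of $\xi$ alone. No nontrivial linear combination of the two is constant, and $\Sigma$ is invertible. Theorem 4 of [2] and Slutsky's theorem give $W\xrightarrow{d}\chi^2_2$, which proves part 2. ∎
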